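# INFORMATION THRESHOLDS FOR THE IDENTIFICATION OF TIME-VARYING LINEAR SYSTEMS ON COMPACT PARAMETER SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The amount of information needed to identify a system on a compact parameter set in $R^d$ is investigated. The systems are linear, Gaussian, time-varying and uniformly stable. They have bounded deterministic inputs, non-degenerate measurement noise and uniformly analytic coefficients, and the parameter set contains the true model.

On a finite set it suffices that the accumulated information diverge. It is shown that this does not extend to compact sets: a two-state system is constructed which is identifiable on every finite subset of a cube, while every estimate on the cube is inconsistent at almost every parameter. Maximum likelihood is nevertheless strongly consistent once the information, uniformly outside each neighborhood of the true parameter, grows faster than $\log\log n$.

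For models whose output covariance does not depend on the parameter, the exact worst-case coefficients of $\log\log n$ are found. They are $4d$ for convergence of maximum likelihood in probability, and $(\sqrt d+\sqrt{d+1})^2$ for its almost sure convergence. For the existence of a consistent estimate the coefficient is $2d$, the information being taken uniformly over separated pairs of parameters.

# CHAPTER I

# INTRODUCTION

This paper is concerned with the passage from finite to compact model sets in system identification. Baram [1976] obtained consistency on finite sets from the divergence of the accumulated information and a condition on its fluctuations. No rate of divergence is needed. In his section 7.1 he asked when continuity conditions on the one-step likelihood ratios carry such results over to compact sets, and in section 7.3 which deterministic inputs provide identifiability. His own extension assumes equicontinuity of the accumulated ratios. Since these equal one at the true parameter and tend to zero elsewhere, that assumption forces the true parameter to be isolated.

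We impose a very strong continuity condition, namely analyticity uniformly in time, and ask three questions. Is divergent information then enough? If not, how much is needed? Does maximum likelihood need more than other methods?

## 1.1 Historical Review

Wu [1981] showed for nonlinear regression that divergence of the information is necessary for consistent estimation and sufficient on finite sets. On compact sets he added growth conditions, which were developed by Lai [1994] and Skouras [2000]. Entropy methods were used by van de Geer [1990] and by Pollard and Radchenko [2006]. With the covering numbers supplied by a Lipschitz bound, such methods call for information of order $\log n$. Pronzato [2009] showed that growth faster than $\log\log n$ suffices when a non-random design takes finitely many values. This does not cover dynamic systems, whose response depends on the whole history of inputs and coefficients.

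Jacob [2010, Proposition 3.1] states strong consistency with no growth rate. Remark 3 in Chapter 6 shows that this statement needs a further hypothesis. To our knowledge, neither the $\log\log n$ condition for the present class nor the three sharp constants have appeared before.

Several known ideas are used. Lemma 3.1 combines the polynomial rank method (see Alon [2009]) with a determinant argument of the kind used by Lai and Wei [1982] and Russo and Van Roy [2013]. Lemma 6.1 is a case of the non-degeneracy of Gaussian multiplicative chaos, due to Kahane [1985], and is proved by truncation as in Berestycki [2017]. Its interpretation through random shifts is found in Shamov [2016] and, for detection on trees, in Arias-Castro et al. [2008].

## 1.2 Organization and Results

Chapter 2 defines the models. Chapter 3 shows that essentially only $(\log n)^d$ distinguishable models lie within moderate information distance of a given one. Chapter 4 derives the convergence of maximum likelihood (ML) and maximum *a posteriori* probability (MAP) estimates. Chapter 5 constructs a better estimate, and Chapter 6 gives the lower bounds.

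For models with parameter-independent output covariance the results are as follows.

| Property | Critical coefficient of $\log\log n$ | Holds above it | Can fail below it |
|---|---|---|---|
| Some estimate is consistent | $2d$ | Theorem 5.1 | Theorem 6.1 |
| ML converges in probability | $4d$ | Corollary 4.1 | Theorem 6.2(a) |
| ML converges almost surely | $(\sqrt d+\sqrt{d+1})^2$ | Corollary 4.1 | Theorem 6.2(b) |

In the first row the information is minimized over separated pairs of parameters. In the other rows it is minimized over parameters separated from the true one. Theorem 4.1 also covers parameter-dependent covariances, in terms of the Chernoff distance.

# CHAPTER II

# PRELIMINARIES: MODELS, INFORMATION AND LIKELIHOOD RATIOS

This chapter fixes the setting and collects the estimates used later. The letter $C$ denotes positive constants, independent of time and of the parameter, whose values may change.

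## 2.1 Models

Let $S\subset R^d$ be compact, $d\ge1$. For $s\in S$ consider

$$x_{n+1}=F_n(s)x_n+G_n(s)u_n+D_n(s)w_n,\qquad z_n=H_n(s)x_n+D'_n(s)v_n,\qquad x_0=0. \tag{2.1}$$

Here $(u_n)$ is known, deterministic and bounded, and $(w_n),(v_n)$ are independent standard Gaussian white sequences. Two conditions are assumed throughout.

**(c2.1)** The coefficient matrices are real on $S$. On an open set $U\subset\mathbb C^d$ containing $S$ they are holomorphic, bounded uniformly in $n$, and satisfy $\|F_{n-1}\cdots F_m\|\le C\beta^{n-m}$ for some $\beta<1$.

**(c2.2)** $D'_nD_n'^T\ge C^{-1}I$ on $S$.

Under $s$ the vector $Z^n=(z_1,\dots,z_n)$ is Gaussian, with mean $\mu_n(s)$, covariance $\Sigma_n(s)$ and density $f_s$. We speak of an *output-error model* if no $\Sigma_n$ depends on $s$.

Let $r\in S$ be the true parameter. For $0<\lambda<1$ put

$$h_r^s=\frac{f_s}{f_r},\qquad \Lambda_n(s)=\log h_r^s(Z^n),$$

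$$I_n(r;s)=-E_r\Lambda_n(s),\qquad \Gamma_n^\lambda(r;s)=-\log E_re^{\lambda\Lambda_n(s)}.$$

Thus $I_n$ is Baram's mean information summed over the first $n$ observations, and $\Gamma_n^\lambda$ is the Chernoff distance. With $\|\cdot\|_F$ the Frobenius norm, also put

$$\rho_n(s,t)^2=|\mu_n(s)-\mu_n(t)|^2+\|\Sigma_n(s)-\Sigma_n(t)\|_F^2 .$$

## 2.2 Known Results

**Theorem 2.1** (e.g. Janson [1997], Chapters 5 and 6)

A polynomial $X$ of degree at most two in a Gaussian vector satisfies $\|X\|_2\le C\|X\|_1$ and $P(|X|>x\|X\|_2)\le2e^{-x/C}$, with an absolute constant $C$.

**Theorem 2.2** (Guo, Shamai and Verdú [2005])

Let $Y_\theta=\theta a+W_\theta$, where $a$ is a bounded random vector and $W$ an independent standard Brownian motion. Then $v(\theta)=E|a-E(a|Y_\theta)|^2$ is non-increasing, and the mutual information is $\mathcal I(a;Y_\theta)=\frac12\int_0^\theta v$.

**Theorem 2.3** (Kraft [1955])

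Consider two dominated families of laws. If every finite mixture of the first is at total variation distance at least $\tau$ from every finite mixture of the second, then some test $0\le\varphi\le1$ satisfies $\inf_{\rm first}E\varphi-\sup_{\rm second}E\varphi\ge\tau$.

## 2.3 Properties of Information

**Lemma 2.1**

(a) The pseudo metric $\rho_n$ is non-decreasing in $n$. For $t\in S$, the function $\rho_n(\cdot,t)^2$ extends holomorphically to $U$, with modulus at most $Cn$.

(b) For fixed $\lambda$, the quantities $I_n(r;s)$, $\Gamma_n^\lambda(r;s)$ and $\rho_n(r,s)^2$ are within constant factors of each other. For output-error models, $\Gamma_n^\lambda=\lambda(1-\lambda)I_n$.

(c) In $L_2(P_r)$ we have $\|\Lambda_n(s)+I_n(r;s)\|_2\le C\rho_n(r,s)$. If $R\ge1$ and $\rho_n(r,s),\rho_n(r,t)\le R$, then $\|\Lambda_n(s)-\Lambda_n(t)\|_2\le CR^2\rho_n(s,t)$.

(d) If $m\le n$, then $\Delta=I_n(r;s)-I_m(r;s)\ge0$ and $\|\Lambda_n(s)-\Lambda_m(s)\|_2\le C(\Delta+\sqrt\Delta)$.

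**Proof**

By (c2.1), $\mu_n$ and $\Sigma_n$ are holomorphic on $U$, with $|\mu_n|\le C\sqrt n$ and $\|\Sigma_n\|\le C$. Writing $\rho_n^2$ as a sum of squares of entries gives (a).

By (c2.2), $\Sigma_n\ge C^{-1}I$ on $S$. Transform $Z^n$ into $g=\Sigma_n(r)^{-1/2}(Z^n-\mu_n(r))$. Under $s$ it has a law $N(a,B)$, with the spectrum of $B$ in $[C^{-1},C]$. Distances between the pairs $(a,B)$ are comparable to $\rho_n$. Direct calculation gives

$$2I_n=\log\det B+\operatorname{tr}(B^{-1}-I)+a^TB^{-1}a,$$

$$2\Gamma_n^\lambda=\log\det B_\lambda-(1-\lambda)\log\det B+\lambda(1-\lambda)a^TB_\lambda^{-1}a,\qquad B_\lambda=\lambda I+(1-\lambda)B,$$

$$\Lambda_n+I_n=a^TB^{-1}g+\tfrac12\left[g^T(I-B^{-1})g-\operatorname{tr}(I-B^{-1})\right].$$

An eigenvalue $b$ of $B$ contributes an amount comparable to $(b-1)^2$ to the covariance terms of the first two expressions. This gives (b). On the convex set where $|a|,\|B-I\|_F\le CR$ and the spectral bounds hold, $I_n$, $B^{-1}a$ and $B^{-1}$ are $CR^2$-Lipschitz in $(a,B)$. Together with the third expression this gives (c).

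For (d) let $X=\Lambda_n(s)-\Lambda_m(s)$ and $\psi(x)=e^x-1-x\ge0$. Since $E_re^X=1$, we have $E_r\psi(X)=\Delta$. Now use $|x|\le C(\psi(x)+\sqrt{\psi(x)})$ and theorem 2.1. ■

# CHAPTER III

# THE NUMBER OF DISTINGUISHABLE MODELS

We now count the models near a given one, first at a single instant and then over all instants up to $N$. The second count has one more power of $\log N$. This is what separates almost sure convergence from convergence in probability.

## 3.1 Coverings

**Lemma 3.1**

Fix $\eta>0$. Let $T\subset S$, $t_0\in S$, $N\ge3$ and $R\ge1\ge\delta>0$. Put

$$T_n=\{s\in T:\rho_n(s,t_0)\le R\},\qquad \Delta=R^2\delta^{-2}\log N .$$

(a) A subset of $T_N$ which is $\delta$-separated in $\rho_N$ has at most $C_\eta\Delta^{d+\eta}$ points.

(b) There is a set $\mathcal N\subset T$ of at most $C_\eta\Delta^{d+1+\eta}$ points such that, for every $n\le N$, each point of $T_n$ is within $\rho_n$-distance $\delta$ of $\mathcal N\cap T_n$.

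**Proof**

For (b), go through $n=N,N-1,\dots,1$. At each $n$, keep adding points of $T_n$ at $\rho_n$-distance at least $\delta$ from all points chosen so far. Let the $j$'th point $s_j$ be chosen at time $n_j$. The sets $T_n$ grow as $n$ decreases, so

$$\delta\le\rho_{n_j}(s_i,s_j)\le2R\qquad\text{for } i<j. \tag{3.1}$$

In case (a), the same holds for all $i\ne j$, with $n_j=N$. It suffices to bound the length of such sequences.

Cover $S$ by finitely many balls whose concentric closed complex balls of twice the radius lie in $U$. We may restrict attention to $m$ terms of the sequence lying in one ball. Let

$$p=\lceil4R^2\delta^{-2}\log 8m\rceil,\qquad q_j(s)=\left(1-\frac{\rho_{n_j}(s,s_j)^2}{4R^2}\right)^p .$$

Then $q_j(s_j)=1$, and $0\le q_j(s_i)\le1/(8m)$ whenever (3.1) holds. By lemma 2.1(a), $|q_j|\le W=(CN)^p$ on $U$, and we may take $W\ge8m$.

By Cauchy's estimates, the Taylor polynomial of $q_j$ of total degree $K=\lceil2\log_2W\rceil$ has error at most $W2^{-K}\le1/(8m)$ on the smaller ball. Let $Q_{ji}$ be its value at $s_i$. The $m\times m$ matrix $Q$ has rank at most $(K+1)^d$, and

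$$Q_{jj}\ge\tfrac78,\qquad |Q_{ji}|\le2W,\qquad |Q_{ji}|\le\frac1{4m}\ \text{ whenever (3.1) holds}.$$

In case (a), $Q$ is strictly diagonally dominant. Hence $m\le(K+1)^d$.

In case (b), let $y_j$ be the rows of $Q$, and let $x_i$ be the projection of the $i$'th unit vector on their span. On this span define $A_j=W^{-3}I+\sum_{i\le j}x_ix_i^T$. Since $y_j^Tx_i=Q_{ji}$,

$$y_j^TA_{j-1}y_j\le\frac{4m}{W}+\frac1{16m}\le1 .$$

The Cauchy-Schwarz inequality gives $x_j^TA_{j-1}^{-1}x_j\ge Q_{jj}^2\ge\frac12$, so $\det A_j\ge\frac32\det A_{j-1}$. But $A_m=(1+W^{-3})I$. Therefore $(3/2)^m\le(1+W^3)^{(K+1)^d}$, which yields $m\le CK^{d+1}$.

In both cases $K\le C\Delta\log8m$. Absorbing the logarithm into a small power of $m$ completes the proof. ■

## 3.2 Fluctuations of the Likelihood Ratios

**Lemma 3.2**

Let $N$ be large and $L=\log\log N$. With $P_r$-probability at least $1-3e^{-L}$, the following hold for all $n\le N$ and $s,t\in S$.

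(a) If $\rho_n(r,s)>L^2$, then $\Lambda_n(s)\le-L$.

(b) If $\rho_n(r,s),\rho_n(r,t)\le L^2$ and $\rho_n(s,t)\le L^{-6}$, then $|\Lambda_n(s)-\Lambda_n(t)|\le1$.

**Proof**

For $R\ge1$ let $\mathcal F_R=\{\Lambda_n(s):n\le N,\ \rho_n(r,s)\le R\}$. Given $\varepsilon\le1$, apply lemma 3.1(b) with $T=S$, $t_0=r$ and $\delta=\varepsilon/(CR^2)$. For each $t\in\mathcal N$, the times with $t\in T_n$ have $I_n(r;t)\le CR^2$. Group these times by dividing the range of $I_n(r;t)$ into intervals of length $\varepsilon^2/C$. By lemma 2.1(c) and (d), the number of $L_2$-balls of radius $\varepsilon$ needed to cover $\mathcal F_R$ is at most

$$(CR\varepsilon^{-1}\log N)^C. \tag{3.2}$$

We use the usual chaining bound. Suppose a class of polynomials of degree at most two in $Z^N$ has norms at most $\sigma$ and covering numbers at most $(M\sigma/\varepsilon)^C$ for $\varepsilon\le\sigma$, where $M\ge3$. Then its supremum in absolute value is at most $C'\sigma\log M$, except with probability $1/M$. Indeed, at scale $\sigma2^{-k}$ there are at most $(M2^k)^{2C}$ links, each of norm at most $3\sigma2^{-k}$. Apply theorem 2.1 to each link at a large multiple of $\sigma2^{-k}(k+\log M)$, and sum over $k$.

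First take the centered class $\mathcal F_R$, with $R=1,2,4,\dots$, $\sigma=CR$ and $M=R\log N$. Except with probability $2e^{-L}$ we obtain, writing $\rho=\rho_n(r,s)$,

$$\Lambda_n(s)\le-\rho^2/C+C(1+\rho)\big(L+\log(1+\rho)\big)$$

for all $s$ and $n\le N$. This implies (a).

The differences in (b) have norms at most $\sigma=CL^{-2}$. By (3.2), the chaining bound applies to them with $M=(\log N)^2$. Except with probability $e^{-2L}$ they are all at most $C/L\le1$. ■

# CHAPTER IV

# CONVERGENCE OF MAXIMUM LIKELIHOOD ESTIMATES

In this chapter both the mean and the covariance may depend on the parameter. MAP estimates are taken with a positive continuous prior density on $S$. For a number $\kappa$ consider the condition

**(c4.1)** For every $\varepsilon>0$,
$$\liminf_{n\to\infty}\ \inf_{|s-r|\ge\varepsilon}\frac{\Gamma_n^\lambda(r;s)}{\log\log n}>\kappa .$$

**Theorem 4.1**

Let $0<\lambda<1$. If (c4.1) holds with $\kappa=d$, then ML and MAP estimates converge to $r$ in probability and in the mean square. If it holds with $\kappa=d+\lambda$, then they converge almost surely.

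**Proof**

Fix $\varepsilon$ and let $T=\{s\in S:|s-r|\ge\varepsilon\}$. Since $\Lambda_n(r)=0$ and $S$ is bounded, it suffices to show that $\sup_T\Lambda_n\to-\infty$ in probability or almost surely, respectively.

Put $N=n^2$ and $L=\log\log N$. For some $\eta\in(0,1)$ and all large $n$,

$$\inf_T\Gamma_n^\lambda\ge(\kappa+4\eta)L .$$

Apply lemma 3.1 with $t_0=r$, $R=L^2$, $\delta=L^{-6}$ and $\eta/2$ in place of $\eta$. Part (a), at time $n$, gives a $\delta$-net $\mathcal A\subset T_n$ in $\rho_n$. Part (b) gives a set $\mathcal N$ serving all times $n\le m\le N$, and we may discard its points outside $T_n$. For large $n$,

$$|\mathcal A|\le e^{(d+\eta)L},\qquad|\mathcal N|\le e^{(d+1+\eta)L}.$$

Let $\kappa=d$. By Markov's inequality,

$$P_r\Big(\max_{\mathcal A}\Lambda_n\ge-\eta L-1\Big)\le|\mathcal A|\,e^{\lambda(\eta L+1)-(d+4\eta)L}\to0 .$$

By lemma 3.2, $\sup_T\Lambda_n\le-\eta L$ with probability tending to one.

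Now let $\kappa=d+\lambda$. Assign each point of $\mathcal N$ to a point $a\in\mathcal A$ within $\rho_n$-distance $\delta$, and let $N_a$ be the number assigned to $a$. Define

$$Y=\sum_{a\in\mathcal A}N_ah_r^a(Z^n),\qquad M_m=\sum_{t\in\mathcal N}h_r^t(Z^m).$$

Subadditivity and concavity of $x^\lambda$ give

$$E_rY^\lambda\le|\mathcal A|^{1-\lambda}|\mathcal N|^\lambda e^{-(d+\lambda+4\eta)L}\le e^{-3\eta L}.$$

Hence $Y\le e^{-2\eta L}$ except with probability $e^{-\eta L}$. On the event of lemma 3.2 we have $M_n\le eY$.

The sequence $(M_m)$ is a non-negative martingale. Its maximal inequality, conditioned on $Z^n$, gives

$$P_r\Big(M_n\le e^{1-2\eta L},\ \sup_{m\ge n}M_m\ge e^{-1-\eta L}\Big)\le e^{2-\eta L}.$$

Using lemma 3.2 again to pass from $\mathcal N$ to $T$, we obtain

$$P_r\Big(\max_{n\le m\le n^2}\ \sup_T\Lambda_m>-\eta L\Big)\le Ce^{-\eta L}.$$

For $n=2^{2^j}$ we have $L=j\log2+O(1)$, so these probabilities are summable. The Borel-Cantelli lemma completes the proof. ■

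**Corollary 4.1**

Let $c_\varepsilon=\liminf_n\inf_{|s-r|\ge\varepsilon}I_n(r;s)/\log\log n$.

(a) If $c_\varepsilon=\infty$ for all $\varepsilon>0$, then ML and MAP estimates converge to $r$ almost surely.

(b) For output-error models they converge in probability if every $c_\varepsilon>4d$, and almost surely if every $c_\varepsilon>(\sqrt d+\sqrt{d+1})^2$.

**Proof**

Use lemma 2.1(b). The minimum over $\lambda$ of $d/[\lambda(1-\lambda)]$ is $4d$. The minimum of

$$\frac{d+\lambda}{\lambda(1-\lambda)}=\frac d\lambda+\frac{d+1}{1-\lambda}$$

is $(\sqrt d+\sqrt{d+1})^2$. ■

# CHAPTER V

# CONSISTENT ESTIMATION WITH HALF THE INFORMATION

For output-error models we now lower the coefficient $4d$ to $2d$. The estimate is built from tests between subsets of $S$.

## 5.1 Separation of Mixtures

**Lemma 5.1**

Given $\eta,C_0>0$, there exist $\tau,h_0>0$ with the following property. Let $h\ge h_0$, and let $A,B$ be bounded subsets of a Euclidean space such that

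(i) for every $R\ge1$, a 1-separated subset of $A$ or of $B$ lying in a ball of radius $R$ has at most $e^hR^{C_0}$ points;

(ii) $|a-b|^2\ge(4+\eta)h$ for all $a\in A$, $b\in B$.

Then finite mixtures of the laws $N(a,I)$, $a\in A$, are at total variation distance at least $\tau$ from finite mixtures of the laws $N(b,I)$, $b\in B$.

**Proof**

Let $a$ be a finitely supported random point of $A$, observed as in theorem 2.2. We first show that, for fixed $\theta\in(0,1)$,

$$v(\theta)\le(2+o(1))h/\theta\qquad(h\to\infty), \tag{5.1}$$

uniformly in the dimension and the law of $a$.

Take a maximal 1-separated subset of $A$. Let $a'$ be its point nearest to $a$, and $\hat a$ its point nearest to $hY_{1/h}$. The latter vector is $a$ plus noise of covariance $hI$. If a net point is at distance $x\ge4$ from $a'$, it is preferred to $a'$ only when the noise in its direction is at least $x/2-1\ge x/4$. This has probability at most $e^{-x^2/(32h)}$.

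Let $\iota\ge0$ be the least integer with $|\hat a-a'|\le2^\iota$. By (i),

$$P(\iota=i)\le e^h2^{C_0i}\exp\big(-4^{i-1}/(32h)\big)\qquad(i\ge3).$$

Hence the mean of $\iota$, and therefore its entropy, is $O(\log h)$. Given $\hat a$ and $\iota$, the point $a'$ has at most $e^h2^{C_0\iota}$ values. So the conditional entropy of $a'$ given $Y_{1/h}$ is at most $h+O(\log h)$. Since $|a-a'|\le1$, we also have $\mathcal I(a;Y_\theta|a',Y_{1/h})\le\frac12$. By theorem 2.2,

$$\tfrac12(\theta-1/h)\,v(\theta)\le\mathcal I(a;Y_\theta|Y_{1/h})\le h+O(\log h).$$

This proves (5.1). The same bound holds for a random point $b$ of $B$.

Suppose now that the two laws of $Y_1$ are within $\tau$. The conditional law of $Y_\theta$ given $Y_1$ is the same in both experiments, so the two laws of $(Y_\theta,Y_1)$ are also within $\tau$. Let $p,q$ be the two densities of $Y_\theta$, and let $t(y)$ be the total variation distance between the conditional laws of $Y_1$ given $Y_\theta=y$. Then

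$$\int\min(p,q)\ge1-\tau,\qquad\int t\,\min(p,q)\le2\tau .$$

Let $V(y)$ be the sum of the traces of the two posterior covariances given $Y_\theta=y$. The set where $t\le\sqrt\tau$ has $\min(p,q)$-mass at least $1-\tau-2\sqrt\tau$. By (5.1) it contains a point $y$ with

$$V(y)\le\frac{(4+o(1))h}{\theta(1-\tau-2\sqrt\tau)}. \tag{5.2}$$

Let $\bar a,\bar b$ be the posterior means at this $y$. Given $y$, the vector $(Y_1-y)/(1-\theta)$ is the unknown point plus independent noise of covariance $I/(1-\theta)$. Project it on the direction of $\bar a-\bar b$. The two projected laws have a common component of mass $1-\sqrt\tau$. By the Cauchy-Schwarz inequality, its normalized mean differs from the mean of either law by at most $[\sqrt\tau/(1-\sqrt\tau)]^{1/2}$ standard deviations. Hence

$$|\bar a-\bar b|^2\le\frac{2\sqrt\tau}{1-\sqrt\tau}\Big(V(y)+\frac2{1-\theta}\Big). \tag{5.3}$$

Independent draws from the two posteriors satisfy $E|a-b|^2=|\bar a-\bar b|^2+V(y)$. Take $\theta$ near one, then $\tau$ small, then $h$ large. By (5.2) and (5.3) this expectation is below $(4+\eta)h$, contradicting (ii). ■

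## 5.2 The Estimate

**(c5.1)** For every $\varepsilon>0$,
$$\limsup_{n\to\infty}\ \inf_{|s-t|\ge\varepsilon}\frac{I_n(s;t)}{\log\log n}>2d .$$

**Theorem 5.1**

For an output-error model satisfying (c5.1), there is an estimate which converges almost surely to the true parameter, whatever its value in $S$.

**Proof**

Whiten the observations by the lower triangular Cholesky factor of $\Sigma_n$. They become independent with unit covariance, and the squared distance between their means under $s$ and $t$ up to time $n$ is $2I_n(s;t)\le Cn$.

Let $S',S''$ be disjoint compact subsets of $S$. By (c5.1) there are $\eta\in(0,1)$ and times $n_j$, with $n_{j-1}=o(\log\log n_j)$, such that on $S'\times S''$

$$2I_{n_j}\ge(4+2\eta)h_j,\qquad h_j=(d+2\eta)\log\log n_j .$$

Let $A,B$ be the sets of mean vectors of the block $(n_{j-1},n_j]$ under $S',S''$. For large $j$ they satisfy (ii) of lemma 5.1 with $h=h_j$.

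Mean vectors which are 1-separated and lie in a ball of radius $R$ come from parameters which are $C^{-1}$-separated in $\rho_{n_j}$ and have $\rho_{n_j}$-diameter at most $CR\sqrt{n_{j-1}}$. By lemma 3.1(a) their number is at most

$$C(R^2n_{j-1}\log n_j)^{d+\eta}\le e^{h_j}R^{2d+2}$$

for large $j$. Thus (i) holds as well.

By lemma 5.1 and theorem 2.3, each late block carries a test whose expectations under $S'$ and $S''$ are separated by a fixed $\tau$. Center each test at the middle of its gap and take the sign of the sum. The blocks are independent, so by Hoeffding's inequality the error probability tends to zero uniformly on $S'\cup S''$.

For each $k$, cover $S$ by finitely many non-empty compact subsets of diameter at most $1/k$. Choose increasing times $N_k$ at which the error bounds of the tests between all disjoint pairs sum to at most $2^{-k}$. From time $N_k$ until $N_{k+1}$, estimate by a point of a set which won against all sets disjoint from it at time $N_k$, or by a fixed point if there is none.

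With probability at least $1-2^{-k}$, a given set containing $r$ is such a winner, and then every winner intersects it. The error is then at most $2/k$. The Borel-Cantelli lemma completes the proof. ■

# CHAPTER VI

# LOWER BOUNDS

We show that none of the three constants can be lowered. The examples are single-output output-error models, derived from a damped oscillator.

## 6.1 The Oscillator

Let $O(\phi)$ be the rotation of the plane through the angle $\phi$, and consider

$$x_{n+1}=\tfrac12\epsilon_nO(b_n^Ts)x_n+u_ne_1,\qquad z_n=H_nx_n+v_n . \tag{6.1}$$

Here $\epsilon_n\in\{0,1\}$, $b_n$ is a coordinate vector of $R^d$, $|u_n|\le1$ and $H_n\in\{0,e_1^T,e_2^T\}$. On a thin complex neighborhood of $R^d$ the state matrices have norm at most $3/4$, so (c2.1) and (c2.2) hold.

Let $k$ be a vector of non-negative integers with sum $|k|$. A *trial* resets the state to $ue_1$, rotates it $k_i$ times through $s_i$ for each $i$, and then reads one coordinate. At all other times $H_n=0$. The reading has mean $u2^{-|k|}\cos k^Ts$ or $u2^{-|k|}\sin k^Ts$.

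Given $\beta>0$, repeat the trial $\lceil\beta^24^{|k|}\rceil$ times with a suitable $u\le1$. The normalized sum of the readings is

$$\beta\cos k^Ts+\xi\quad\text{or}\quad\beta\sin k^Ts+\xi,\qquad\xi\sim N(0,1).$$

The rest of the data is independent noise whose law does not involve $s$. We call this a *probe* of amplitude $\beta$ and frequency $k$. It takes at most $(|k|+2)(1+\beta^24^{|k|})$ steps.

Fix $a>0$ and let $m_j=\lceil e^j\rceil$. *Layer* $j$ consists of the cosine and sine probes of amplitude $am_j^{-d/2}$ at all frequencies in $\{1,\dots,m_j\}^d$. It yields a vector

$$y_j=a\phi_j(s)+\xi_j,\qquad|\phi_j(s)|=1 .$$

When the layers are run in order,

$$\log\log n=J+O(1)\quad\text{during layer } J. \tag{6.2}$$

The inner product $\phi_j(s)^T\phi_j(t)$ equals $\kappa_j(s-t)$, where $\kappa_j(x)=m_j^{-d}\sum_k\cos k^Tx$. For non-zero $x\in[-1,1]^d$ we have $1-\kappa_j(x)\le Ce^j|x|$. Summing a geometric series gives $|\kappa_j(x)|\le C/(e^j|x|)$. With $j(x)=\lceil\log^+(1/|x|)\rceil$ it follows that

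$$\sum_{j\le j(x)}(1-\kappa_j(x))+\sum_{j>j(x)}|\kappa_j(x)|\le C. \tag{6.3}$$

Let $X_J(s)=\sum_{j\le J}\phi_j(s)^Ty_j$. Write $P_s^\gamma$ for the law of $(y_j)$ when $a=\gamma$, and $P^0$ for the law of pure noise.

**Lemma 6.1**

Let $0<\gamma<\sqrt{2d}$, and let $A\subset[0,1]^d$ be a Borel set of positive measure. The uniform mixture $Q_A$ of the laws $P_s^\gamma$, $s\in A$, is equivalent to $P^0$.

**Proof**

The density of $Q_A$ on the first $J$ layers is the average $W_J$ over $A$ of $\mathcal E_J(s)=\exp(\gamma X_J(s)-\gamma^2J/2)$. Choose $\alpha>\gamma$ with $\omega=\gamma\alpha-\gamma^2/2<d$. Let $B_s$ be the event that $X_j(s)\le\alpha j+b$ for all $j\le J$, and let $W_J'$ be the average of $\mathcal E_J(s)1_{B_s}$.

Under $P_s^\gamma$ the sequence $X_j(s)$ is a Gaussian random walk with drift $\gamma<\alpha$. Hence $E^0(W_J-W_J')\to0$ as $b\to\infty$, uniformly in $J$.

For $s\ne t$ put $q=\min(J,j(s-t))$. On $B_s$ we have $\mathcal E_q(s)\le e^{\gamma b+\omega q}$. Independence of the layers and (6.3) give

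$$E^0\big[\mathcal E_J(s)\mathcal E_J(t)1_{B_s}\big]\le e^{\gamma b+\omega q}\exp\Big(\gamma^2\sum_{q<j\le J}\kappa_j(s-t)\Big)\le Ce^{\gamma b}|s-t|^{-\omega}.$$

This is integrable on $A\times A$, so $(W_J')$ is bounded in $L_2$ for each $b$. Therefore the martingale $(W_J)$ is uniformly integrable, and $Q_A$ has density $W_\infty$.

Finitely many layers change $\mathcal E_J(s)$ by a factor bounded above and below on the cube. So $\{W_\infty>0\}$ is a tail event. Its probability is positive, hence one. ■

**Corollary 6.1**

Let $0<\varepsilon\le1$ and $\mathcal G_J=[0,\varepsilon]^d\cap(2\pi/m_J)\mathbb Z^d$. Then, $P^0$-almost surely,

$$\liminf_{J\to\infty}\ \max_{t\in\mathcal G_J}X_J(t)/J\ge\sqrt{2d}.$$

**Proof**

Let $s\in A=[0,\varepsilon]^d$, and round it down to $t_J\in\mathcal G_J$. Under $P_s^\gamma$, the variable $X_J(t_J)$ is Gaussian with mean $\gamma J+O(1)$ and variance $J$. Hence $X_J(t_J)/J\to\gamma$ almost surely. The lower limit is thus at least $\gamma$ under $Q_A$, and by lemma 6.1 also under $P^0$. Let $\gamma\uparrow\sqrt{2d}$. ■

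## 6.2 Absence of Consistent Estimates

**Theorem 6.1**

For every $0<c<2d$ there is a system (6.1) on $S=[0,1]^d$ with the following properties.

(a) $I_n(s;t)/\log\log n\to c$, uniformly on $|s-t|\ge\varepsilon$ for each $\varepsilon>0$.

(b) On every finite subset containing the true parameter, ML estimates converge to it almost surely.

(c) Every sequence of estimates on $S$ fails to converge in probability to $r$, for Lebesgue almost every true parameter $r$.

**Proof**

Run the layers with $a^2=c$. At the end of layer $J$,

$$I_n(s;t)=c\sum_{j\le J}(1-\kappa_j(s-t)).$$

So (a) follows from (6.2), (6.3) and the monotonicity of $I_n$. The sequence $\Lambda_n(s)+I_n(r;s)$ has the law of a Brownian motion at the times $2I_n(r;s)$. Hence $\Lambda_n(s)\to-\infty$ for each $s\ne r$, which gives (b).

The parameters at which a given sequence $\hat s_n$ is consistent form a Borel set. If it has positive measure, it contains disjoint compact sets $A,B$ of positive measure. Then $\operatorname{dist}(\hat s_n,A)\to0$ in $Q_A$-probability, and $\operatorname{dist}(\hat s_n,B)\to0$ in $Q_B$-probability. Here the parameter-free remainder of the data is included as a common independent factor. By lemma 6.1 both convergences hold in $P^0$-probability, which is impossible. ■

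## 6.3 Failure of Maximum Likelihood

**Theorem 6.2**

Let $S=[-1,5]^d$ and $r=(4,0,\dots,0)$. In each of the following cases there is an output-error model on $S$ for which all the numbers $c_\varepsilon$ of corollary 4.1 are at least $c$.

(a) $0<c<4d$, and ML estimates do not converge to $r$ in probability.

(b) $0<c<(\sqrt d+\sqrt{d+1})^2$, and with probability one ML estimates do not converge to $r$.

**Proof**

Run the oscillator with $a^2=2c$, and let $\Lambda_n^0(s)$ be its log likelihood ratio against pure noise. After layer $J$ the corresponding information is at least $cJ$ for every real $s$. We first find times $n_\nu\to\infty$ such that, under pure noise,

$$\max_{[0,1]^d}\Lambda^0_{n_\nu}\to\infty\quad\text{in probability}. \tag{6.4}$$

*Step 1: case (a).* At the end of layer $J$ we have $\Lambda^0=aX_J-cJ$. By corollary 6.1 its maximum is at least $(2\sqrt{cd}-c-o(1))J$. Since $c<4d$, (6.4) holds at these deterministic times.

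*Step 2: case (b).* Choose $\eta\in(0,1)$ with $2\sqrt{cd}-c+1-\eta>0$. After each of the layers $J_1<J_2<\cdots$ insert a *burst*. For $J=J_\nu$ and $m=m_J$, it consists of $m$ sine probes of frequency $(m,0,\dots,0)$ and amplitudes $m,m^2,\dots,m^m$. Its duration is $\exp O(Je^J)$, so (6.2) remains true with error $O(\log J)$.

The $J_\nu$ are chosen inductively. The contribution of the first $\nu-1$ bursts to $\Lambda^0$ is continuous in $s$ and vanishes at $s=0$. Choose $\varepsilon\le\frac12$ so that it exceeds $-1$ on $[0,2\varepsilon]^d$ with probability at least $1-1/\nu$.

Let $\xi_1,\dots,\xi_m$ be the noises in the next burst, and put $w=\sqrt{2(1-\eta)J}$. With probability tending to one as $J\to\infty$, all $|\xi_l|\le J$ and some $\xi_i\ge w$. Let $n_\nu$ be the end of the first such probe $i$, or the end of the burst if there is none. Define $\delta\in(0,\pi/(2m)]$ by $m^i\sin m\delta=w$.

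At every point of the shifted grid $\mathcal G_J+(\delta,0,\dots,0)$, the contribution of this burst up to time $n_\nu$ is

$$\sum_{l\le i}\Big(wm^{l-i}\xi_l-\tfrac12w^2m^{2(l-i)}\Big)\ge(1-\eta)J-o(1).$$

The field $X_J$ is stationary and independent of $\delta$. Its maximum on the shifted grid therefore has the same law as on $\mathcal G_J$. By corollary 6.1, with probability at least $1-1/\nu-o(1)$,

$$\max_{[0,1]^d}\Lambda^0_{n_\nu}\ge\big(2\sqrt{cd}-c+1-\eta-o(1)\big)J .$$

Taking each $J_\nu$ large enough gives (6.4).

*Step 3: passage to $S$.* Let $g_k(s)$ be the mean of the $k$'th output of the oscillator. At stage $k=1,2,\dots$ observe, in standard noise, the $d+1$ numbers

$$(1-k^{s_1-4})\,g_k(s),\qquad k^{6(s_1-2)}(s-r). \tag{6.5}$$

On a fixed complex neighborhood of $S$ these functions are holomorphic and $O(k^C)$. Each can thus be realized by $O(k^{2C})$ repeated observations of a uniformly bounded holomorphic function. This is a model (2.1) with $F_n=0$. Stage $k$ ends at a time polynomial in $k$, which changes $\log\log n$ by $O(1)$.

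All the means (6.5) vanish at $r$. For $s_1\le3$ their first components differ from $g_k(s)$ by $O(1/k)$, a square-summable sequence. For $s_1\ge3$ the information after stage $k$ is at least $k^{12}|s-r|^2/2$. Hence every $c_\varepsilon\ge c$.

On $[0,1]^d$ the means differ from $(g_k(s),0)$ by $O(k^{-3})$. There $\Lambda$ and $\Lambda^0$ differ by an almost surely bounded amount, so (6.4) holds for $\Lambda$ at the stages $n_\nu$.

It remains to bound $\Lambda$ on $\{s_1\ge3\}$. Let $\Delta(s)$ and $\xi$ collect the means and noises up to stage $k$, so that $\Lambda=\xi^T\Delta-\frac12|\Delta|^2$. Almost surely $|\xi|\le C\sqrt k$ for large $k$. Then $\Lambda(s)\ge0$ forces $|\Delta(s)|\le C\sqrt k$, and so $|s-r|\le Ck^{-5}$.

For such $s$, the vector $\Delta(s)$ is within $O(k^{-4})$ of the linear function of $s-r$ with components $(0,\ l^{12}(s-r))$, $l\le k$. Therefore

$$\sup_{s_1\ge3}\Lambda\le\tfrac12\chi_k+o(1),$$

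where $\chi_k$ is the squared projection of $\xi$ on the $d$-dimensional range of this function. The variables $\chi_k$ involve only the noises of the last $d$ components in (6.5), which are independent of $n_\nu$. Hence $\chi_{n_\nu}$ is chi-square with $d$ degrees of freedom.

Consequently, at the end of stage $n_\nu$ the ML estimate has $s_1<3$ with probability tending to one. This proves (a). Events whose probabilities tend to one occur infinitely often almost surely, which proves (b). ■

**Remarks**

1) For $d=1$, theorem 6.1 holds with the time-invariant dynamics $x_{n+1}=\frac12O(s)x_n+u_ne_1$, only the input and the measurement schedule varying. Replace the reset before the $i$'th trial by a pause of $i$ steps. The mean of the $i$'th reading changes by $O(2^{-i})$. So each law of the readings is replaced by an equivalent one, the information changes by $O(1+\sqrt{I_n})$, and a time $n$ becomes $O(n^2)$.

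2) Adjoin the pure noise model, as an isolated true parameter, to the oscillator of step 1 on $[0,1]^d$. For $2d<c<4d$ this model satisfies (c5.1). The estimate of theorem 5.1 is then strongly consistent, while ML does not even converge in probability.

3) Precede the model of theorem 6.2 by one observation with mean $|s-r|^2$, which does not affect the conclusions. Let $d_n(s)$ be the difference between the means of $z_n$ under $s$ and $r$. These functions are uniformly Lipschitz. On $|s-r|\ge\varepsilon$, the sums $\sum_{m\le n}d_m^2$ diverge uniformly and

$$\sum_n d_n^2\Big/\Big(\sum_{m\le n}d_m^2\Big)^2\le2\varepsilon^{-4}.$$

These are the conditions LIP, SI and VAR of Jacob [2010]. Since least squares coincides with ML here, they do not by themselves imply its consistency.

# CHAPTER VII

# SUGGESTIONS FOR FURTHER RESEARCH

## 7.1 Parameter-Dependent Covariances

The lower bounds apply to the full class (2.1), and corollary 4.1 shows that $\log\log n$ is the right order there. Theorem 5.1, however, is proved only for output-error models, since it relies on additive Gaussian noise. We do not know whether the coefficient $2d$ suffices in the full class.

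## 7.2 Critical Cases and Computation

Information growing exactly at one of the three critical rates is not treated, and lower order terms presumably decide these cases. The tests in theorem 5.1 come from a minimax argument. An explicit recursive estimate attaining the coefficient $2d$ would be of interest.
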